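\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newtheorem{claim}{Claim}[section]

\newcommand{\opt}{\textsc{opt}}
\newcommand{\w}{\omega}
\newcommand{\sm}{\smallsetminus}
\newcommand{\m}[1]{\mathcal{#1}}

\title{Present-Biased Optimization with Approximate Plans:\\ When the Exponential Blow-up Is Unavoidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Fomin, Fraigniaud, and Golovach (2021), a present-biased agent solves an optimization problem one element at a time, and computes a new plan before every step. If the plans are only $\alpha$-approximate, the agent may lose a factor $\alpha$ in each of its $s$ steps. Fomin et al.\ asked whether this exponential blow-up is ever unavoidable. We observe that it never occurs for minimization. For maximization, we show that it can occur whichever efficient approximation algorithm the agent uses. For every rational $\alpha>1$ and every rational degree of bias, we construct a problem that has a polynomial $\alpha$-approximation algorithm, and on which every deterministic polynomial constant-factor approximation algorithm leads to a worst-case cost ratio $\Omega(\alpha^s)$. This matches the upper bound. The result is unconditional when feasibility is tested by an oracle, and it holds for explicitly given instances unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

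We then allow arbitrary deterministic strategies. On $n$-element instances of the oracle version of our problem, with $O(n^d)$ queries per step, $d\geq 2$, and memory for $m$ elements, the best possible cost ratio lies between $\Omega(\alpha^{s/(d+m+1)})$ and $O(\alpha^{s/(d+m-1)})$. Finally, if such an agent can use the approximation algorithm only as a black box, the blow-up remains exponential on unweighted instances, even if the agent recalls all its past choices and may delete elements before calling the algorithm.
\end{abstract}

\section{Introduction}

An agent has a \emph{present bias} if it weighs the action it is about to perform differently from the actions it leaves for later. In Akerlof's model~\cite{Akerlof}, all later actions are scaled by a factor $\beta$, the \emph{degree of present bias}. Kleinberg and Oren~\cite{KO} studied such agents walking in a task graph. They introduced the \emph{cost ratio}, which compares the outcome reached by the agent with the optimal one.

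Fomin, Fraigniaud, and Golovach~\cite{FFG} carried this study over to combinatorial optimization. Their agent computes a feasible solution of best biased cost, commits to one element of it, and starts again on the remaining instance. Since this computation is often NP-hard, they also proposed to let the agent use an approximation algorithm.

Consider, for example, an agent that selects projects subject to compatibility constraints. Every morning it describes its remaining options to an adviser, who proposes a plan within one percent of the best one, and it starts the most valuable project of this plan. The next morning, the adviser may propose an unrelated plan, worth one percent less than what remains of the old one. If the first project of the new plan rules out the old plan, this loss becomes permanent. The same may then happen every day.

Formally, let $c(S)=\sum_{x\in S}\w(x)$ be the objective of a maximization problem, and let
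\begin{equation}\label{eq:biased}
c_\beta(S)=\w(x^*)+\beta\,c(S\sm\{x^*\}),
\end{equation}
where $x^*$ is a heaviest element of $S$. Starting from $I_0=I$, the agent acts as follows.

\paragraph{Maximization scenario with approximate plans:}
At step $k\geq 0$, the agent runs an $\alpha$-approximation algorithm for $c_\beta$ on $I_k$, and obtains a \emph{plan} $S_k$. It picks a heaviest element $x_k$ of $S_k$, and moves to the instance $I_{k+1}$ that remains once $x_k$ is selected. It stops when no further element can be selected.

\medskip

A step-by-step analysis loses a factor $\alpha$ per step, and so a factor $\alpha^s$ in $s$ steps. The paper~\cite{FFG} closes by asking whether this loss can be unavoidable, first for minimization with $\beta>1$, and then for maximization. An example with one badly designed algorithm would leave open whether the agent should simply change its algorithm. We therefore take the question in the following strong form.

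\begin{question}\label{q:one}
Is there a problem that has an efficient $\alpha$-approximation algorithm, but on which every efficient approximation algorithm leads to a cost ratio exponential in $s$?
\end{question}

The conclusion of~\cite{FFG} also asks which changes of strategy can help an agent. Here, the agent could look a few steps ahead, write down part of its plan, or carry out the plan in another order.

\begin{question}\label{q:two}
By how much can the blow-up be reduced by an agent that follows an arbitrary strategy, with limited time and memory?
\end{question}

\subsection{Our Results}

Throughout, $n$ is the number of elements of the initial instance, and $b=\max\{\beta,1/\beta\}$. All algorithms and agents are deterministic.

\paragraph{Minimization vs.\ maximization.}
For minimization, a short argument shows that the cost ratio grows at most linearly with $s$. For maximization, it is at most $b\alpha^s$, and also at most $b\alpha n$.

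\paragraph{Unavoidable blow-up.}
Our main result answers Question~\ref{q:one} positively. For all rational $\alpha>1$ and $\beta>0$, we construct a maximization problem $\Pi$ with a polynomial $\alpha$-approximation algorithm, on which every polynomial constant-factor approximation algorithm leads to a worst-case cost ratio $\Omega(\alpha^s)$. Thus even the base of the exponential cannot be improved. The problem is designed for this purpose, and comes in two versions.
\begin{itemize}
\item In the \emph{oracle version}, feasibility is tested by queries, and the bound is unconditional. The cost ratio reaches $\Omega(n/\log^4 n)$, however close the constant $\alpha$ is to $1$.
\item In the \emph{explicit version}, instances are strings, feasibility is decidable in polynomial time, and the bound holds unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{itemize}

\paragraph{Lookahead and memory.}
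For Question~\ref{q:two}, we give a strategy that remembers $m$ elements, makes $O(n^d)$ calls per step to an $\alpha$-approximation algorithm for $c$, and divides the exponent $s$ by $d+m+1$. On $\Pi$, no strategy does substantially better. In the oracle version we determine the best divisor up to an additive~$2$. In the explicit version the divisor is $O(d+m)$, assuming the non-uniform Exponential Time Hypothesis.

\paragraph{Black-box agents.}
The problem $\Pi$ stores information in its weights, and it is not closed under deleting elements. Neither feature is needed if the agent knows the instance only through the approximation algorithm. The blow-up then remains exponential with unit weights, even if the agent recalls all its choices and may delete any elements before each call.

Table~\ref{tab:summary} collects the unconditional bounds for maximization.

\begin{table}[ht]
\centering
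\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|c|c|}
 & upper bound & lower bound\\
\hline
present-biased agent on $\Pi$ & $b\alpha^s$ [Thm~\ref{thm:upper}] & $\Omega(\alpha^s)$ [Thm~\ref{thm:main}]\\
\hline
arbitrary strategy on $\Pi$ & $O(\alpha^{s/(d+m-1)})$ [Thm~\ref{thm:lookahead}] & $\Omega(\alpha^{s/(d+m+1)})$ [Thm~\ref{thm:free}]\\
\hline
black-box agent & $O(\alpha^{s/(d+m+1)})$ [Thm~\ref{thm:lookahead}] & $2^{\Omega(s/(d+m))}$ [Thm~\ref{thm:blackbox}]\\
\hline
\end{tabular}
\caption{\sl Worst-case cost ratio of the best agent of each kind. The first two rows concern the oracle version of $\Pi$, and the first allows polynomially many queries per step. The last two rows allow $O(n^d)$ queries or calls per step, $d\geq2$, and memory for $m$ elements.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

The closest work is~\cite{FFG}. For minimization with $\beta<1$ and $\alpha$-approximate plans, it bounds the cost ratio by $\alpha s$, and by $\alpha/\beta$ for agents that stay within their earlier plans. Our bound for minimization is a variation on the first of these results. Later work has studied how to help an agent in a task graph, for instance by splitting tasks~\cite{HS} or by editing the graph~\cite{BDFGI,BDIS}. There the agent evaluates its biased costs exactly. We are not aware of an earlier answer to Question~\ref{q:one}.

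Repeated use of a heuristic is the basis of the \emph{rollout} algorithms of Bertsekas, Tsitsiklis, and Wu~\cite{BTW}. They showed that rollout loses nothing if the heuristic is sequentially consistent or sequentially improving, or if the best solution found so far is stored. Our strategy in Theorem~\ref{thm:lookahead} is a form of rollout with lookahead. Our lower bounds show that, in general, polynomial computation cannot replace the stored solution. In classical planning, Jonsson, Haslum, and B\"ackstr\"om~\cite{JHB} proved limitations of efficient rules that choose an action from the current state alone. In our setting, a good complete plan is easy to compute in every state.

We borrow several techniques. Hiding a feasible set from an independence oracle is classical, see Jensen and Korte~\cite{JK}. Dobzinski and Vondr\'ak~\cite{DV} used error-correcting codes to turn such oracle arguments into computational hardness. Lemma~\ref{lem:explicit} adapts the argument by which Kraj\'{\i}\v{c}ek, Pudl\'ak, and Takeuti~\cite{KPT} obtain small circuits from a procedure that solves one formula given solutions to others. Theorem~\ref{thm:blackbox} is in the spirit of the result of Chawla, Immorlica, and Lucier~\cite{CIL} that black-box transformations cannot make approximation algorithms truthful without a large loss.

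\section{Planning with approximate evaluations}\label{sec:model}

This section fixes the model, and proves the upper bounds against which our constructions are measured.

\subsection{Model and Definitions}

An instance $I$ has a finite ground set, positive integer weights $\w$, and a family of feasible sets. For a maximization problem, subsets of feasible sets are feasible. Given a feasible set $X$, an element $x\notin X$ is \emph{available} if $X\cup\{x\}$ is feasible. The instance $I\sm X$ consists of the available elements with their weights, and a set $S$ of such elements is feasible for $I\sm X$ if $X\cup S$ is feasible for $I$. For maximum independent set, this amounts to deleting $X$ and its neighbors. A \emph{problem} is a class of instances closed under this operation. The biased cost is given by~\eqref{eq:biased}, with $c_\beta(\varnothing)=0$, and satisfies
\begin{equation}\label{eq:compare}
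\min\{1,\beta\}\,c(S)\leq c_\beta(S)\leq\max\{1,\beta\}\,c(S).
\end{equation}
An $\alpha$-approximation algorithm for $c_\beta$ returns a feasible set whose biased cost is at least a $1/\alpha$ fraction of the maximum. If the agent ends with the set $X$, then it made $s=|X|$ steps, and its cost ratio is $\opt/c(X)$. Ties between elements are broken by a fixed order.

For minimization we follow~\cite[Section~2.1]{FFG}. Supersets of feasible sets are feasible. The agent picks a lightest element of its plan, and $x^*$ in~\eqref{eq:biased} is a lightest element. The agent stops as soon as the set $X$ of picked elements is feasible, and its cost ratio is $c(X)/\opt$.

\paragraph{Free agents.}
A \emph{free agent} has a memory of $M$ bits, initially all zero. At each step it examines the current instance and its memory. It then outputs a nonempty feasible set $S$, its \emph{plan}, picks any element of $S$, and rewrites its memory. Computation within a step may use any amount of space. A present-biased agent is a free agent with $M=0$. A free agent need not have a good plan, since it may take $S$ to be a singleton. By \emph{memory for $m$ elements} we mean $M=m\log_2 n+O(1)$.

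\subsection{General Upper Bounds}

\begin{theorem}\label{thm:upper}
Suppose that a present-biased agent uses an $\alpha$-approximation algorithm for $c_\beta$, and makes $s$ steps.
\begin{itemize}
\item[(i)] For a minimization problem and $\beta\geq1$, the cost ratio is at most $\beta(1+(\alpha-1)s)$.
\item[(ii)] For a maximization problem and $\beta>0$, the cost ratio is at most $b\cdot\min\{\alpha^s,\alpha n\}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), let $G_k$ be the minimum biased cost in $I_k$, with $G_s=0$. The elements of an optimal solution of $I$ that have not been picked form a feasible set of $I_k$, so $G_k\leq\beta\,\opt$. As $S_k\sm\{x_k\}$ is feasible for $I_{k+1}$,
\[
G_{k+1}\leq\beta\,c(S_k\sm\{x_k\})=c_\beta(S_k)-\w(x_k)\leq\alpha G_k-\w(x_k).
\]
Summing over $k$ gives $c(X)\leq G_0+(\alpha-1)\sum_{k<s}G_k$, and (i) follows.

For (ii), no element of $S_k$ is heavier than $x_k$. Hence, with $S_s=\varnothing$,
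\begin{equation}\label{eq:step}
c_\beta(S_k)-\max\{1,\beta\}\,\w(x_k)\leq c_\beta(S_k\sm\{x_k\})\leq\alpha\,c_\beta(S_{k+1}).
\end{equation}
Therefore $c_\beta(S_0)\leq\max\{1,\beta\}\,\alpha^{s-1}c(X)$. By~\eqref{eq:compare}, $c_\beta(S_0)\geq\min\{1,\beta\}\,\opt/\alpha$, which gives the bound $b\alpha^s$. The other bound follows from $\w(x_0)\geq c(S_0)/n\geq\opt/(b\alpha n)$.
\end{proof}

Together with~\cite[Theorem~1]{FFG} for $\beta<1$, part (i) shows that the blow-up is never exponential for minimization. From now on we consider maximization only.

\paragraph{Remark.}
An agent that stores the whole remainder of its plan, and replaces it only by a better plan, satisfies~\eqref{eq:step} without the factor $\alpha$. Its cost ratio is at most $b\alpha$. Some limit on memory is therefore necessary in our lower bounds. Note also that we use the heaviest-first rule from the definition of the maximization scenario in~\cite{FFG}. The example in~\cite[Theorem~6]{FFG} lets the agent start with a light element, so it does not conflict with part (ii) for $\alpha=1$.

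\section{A problem with unavoidable blow-up}\label{sec:main}

We fix rational numbers $\alpha>1$ and $\beta>0$. Our instances consist of levels. Each level contains a hidden solution, together with clues from which this solution can be read. Entering a level removes its clues. The solution then remains feasible, but it cannot be found again. An approximation algorithm can fall back on the next level, which is worth about $\alpha$ times less. The elements of that level are heavier, so the agent enters it at once, and the situation repeats.

\subsection{The Construction}

Let $L\geq1$, $D\geq2$, and $p\geq2$ be integers, and write $[p]=\{1,\dots,p\}$. Set
\[
\kappa=\Big\lceil\frac{4\alpha b}{\alpha-1}\Big\rceil,\qquad U=Lp,\qquad K=\kappa LDU,\qquad W=\lceil3b\rceil K,
\]
and let $Z\geq W$ be an integer. Note that $LDU\leq K/4$ and $W\leq4bK$. For $j\in[L]$, let
\[
q_j=\big\lceil\kappa L^2D(\alpha^{L-j}+1)/j\big\rceil\qquad\text{and}\qquad V_j=jp\,q_j.
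\]
The numbers $q_1\geq\dots\geq q_L$ and their sum $R$ do not depend on $p$, and
\begin{equation}\label{eq:V}
K(\alpha^{L-j}+1)\leq V_j\leq K(\alpha^{L-j}+1)+U.
\end{equation}
For each $j$, take a word $h_j\in[p]^{q_j}$, and a possibly empty \emph{code} $C_j\subseteq[p]^{q_j}$ in which any two distinct words agree in at most $D$ positions.

\paragraph{Instance $J$.}
The ground set has the following $n=(p+1)R+2$ elements.
\begin{itemize}
\item For $j\in[L]$, $a\in[q_j]$, and $\sigma\in[p]$, there is a \emph{cell} $(j,a,\sigma)$ of weight $jp$. It has \emph{level} $j$, \emph{row} $(j,a)$, and \emph{symbol} $\sigma$. It \emph{agrees} with a word $h$ if $h(a)=\sigma$.
\item For $j\in[L]$ and $a\in[q_j]$, there is a \emph{clue} $e_{j,a}$ of level $j$, with weight $h_j(a)$.
\item There are two more elements $y$ and $z$, with $\w(y)=W$ and $\w(z)=Z$.
\end{itemize}
The clues, $y$, and $z$ are called \emph{terminals}. Cells and clues weigh at most $U$. The \emph{depth} of a set is the largest level of a cell in it, or $0$ if it has no cell. A set \emph{opens} level $j$ if it has more than $D$ cells of level $j$. A set $X$ is feasible if it satisfies the following conditions.
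\begin{itemize}
\item[(F1)] $X$ has at most one cell in each row, and at most one terminal.
\item[(F2)] If $X$ opens level $j$, then $X$ has depth $j$ and no terminal, and some word of $C_j$ agrees with all cells of level $j$ in $X$.
\item[(F3)] If $X$ contains a clue of level $j$, then its depth is less than $j$. If $z\in X$, then $|X|\leq L+1$.
\end{itemize}

These conditions pass to subsets. The clues of level $j$ are available in $J\sm X$ exactly when $X$ has no terminal, opens no level, and has depth less than $j$. We call $J\sm X$ \emph{valid} if $h_j\in C_j$ for every level $j$ whose clues are available. In that case, for every such level, the set
\[
H_j=\{(j,a,h_j(a))\mid a\in[q_j]\}
\]
is feasible for $J\sm X$ and has weight $V_j$. Picking an element preserves validity. The problem $\Pi$ consists of all valid instances $J\sm X$. If $J$ itself is valid, then
\begin{equation}\label{eq:opt}
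\opt(J)\geq V_1\geq K\alpha^{L-1}.
\end{equation}

Let $X^\circ$ be obtained from $X$ by changing to $1$ the symbol of every cell whose level is smaller than the depth of $X$. Symbols matter only in an opened level, and by (F2) no feasible superset of $X$ or of $X^\circ$ opens one of these levels. Hence $J\sm X=J\sm X^\circ$.

\paragraph{Oracle version.}
An algorithm receives the parameters $L,D,p,Z$, and the names and weights of the available elements. It may ask whether a set is feasible for the current instance. Only these queries are counted.

\paragraph{Explicit version.}
Here $p\geq q_1$ is a prime, and we identify $[p]$ with the field $\mathbb{Z}_p$. Let $\nu\leq(D+1)\lfloor\log_2p\rfloor$. A polynomial of degree at most $D$ over $\mathbb{Z}_p$ \emph{encodes} the assignment to $\nu$ Boolean variables obtained by concatenating the $\lfloor\log_2p\rfloor$ lowest bits of each of its $D+1$ coefficients, and keeping the first $\nu$ bits. Every assignment is encoded by some polynomial. Each level $j$ has a 3-CNF formula $\varphi_j$ on $\nu$ variables, given as a subset of the $O(\nu^3)$ possible clauses, and
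\[
C_j=\{(f(1),\dots,f(q_j))\mid f\text{ encodes a satisfying assignment of }\varphi_j\}.
\]
Distinct polynomials of degree at most $D$ agree in at most $D$ points, as required.

The instance $J\sm X$ is described by the parameters, the formulas, the set $X^\circ$, and a table with $n$ entries that marks the available elements and gives their weights. We use fields of fixed width, so that the length $\ell=O(n\log Z+L\nu^3)$ of the description depends only on the parameters. By interpolation, one can test feasibility and validity, and update the description after a pick, in time polynomial in $\ell$.

\begin{lemma}\label{lem:approx}
The problem $\Pi$ has an $\alpha$-approximation algorithm for $c_\beta$, and one for $c$. They make $O(n^2)$ queries in the oracle version, and run in polynomial time in the explicit version.
\end{lemma}

\begin{proof}
The \emph{greedy completion} of a feasible set is obtained by scanning the elements in order of non-increasing weight, and adding each one that preserves feasibility. The algorithm computes the greedy completions of $\varnothing$ and of each available terminal. It also reads off $H_j$ for each level $j$ whose clues are available. It returns the set of largest biased cost among these.

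Suppose that a feasible set $X'$ contains a terminal or opens a level. In the second case, the word in (F2) is unique. In both cases, the only constraints on the available elements of $J\sm X'$ are upper bounds on the number of cells in a row, in a level, and in total. So the feasible sets of $J\sm X'$ form a laminar matroid. In a matroid, the $i$-th heaviest element of the greedy basis is at least as heavy as the $i$-th heaviest element of any independent set, for every $i$~\cite{Gale}.

Let $O$ maximize $c_\beta$ in the input $J\sm X$. By the previous paragraph, if $X$ has a terminal or opens a level, then the greedy completion of $\varnothing$ is as good as $O$. Likewise, if $O$ has a terminal, then the greedy completion of this terminal is as good as $O$. We may thus assume that $X$ opens no level, and that $X\cup O$ has no terminal. Then $X\cup O$ opens some level $j$, as otherwise $O\cup\{y\}$ would be feasible and better than $O$. It opens no other level, so $c(O)\leq V_j+LDU$.

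If $j=L$, then $c_\beta(O)\leq b(2K+U+LDU)\leq W$ by~\eqref{eq:V}, and the greedy completion of $y$ is as good as $O$. If $j<L$, then the clues of level $j+1$ are available, because $X$ has depth at most $j$. The choice of $\kappa$ gives $(\alpha-1)K\geq(\alpha+b+1+LD)U$. Hence, by~\eqref{eq:V},
\begin{align*}
c_\beta(O)/\beta&\leq bU+V_j+LDU\leq K\alpha^{L-j}+K+(b+1+LD)U\\
&\leq K\alpha^{L-j}+\alpha K-\alpha U\leq\alpha(V_{j+1}-U)\leq\alpha\,c_\beta(H_{j+1})/\beta.
\end{align*}
We only used that $\beta$ and $1/\beta$ are at most $b$, so the same proof applies to $c=c_1$.
\end{proof}

\subsection{Recovering a Lost Plan}

Consider a free agent on a valid instance $J$. Suppose that it has picked the set $X$, and outputs the plan $S$. We say that it \emph{recovers} level $j$ at this step if $X$ has depth $j$ and $X\cup S$ opens level $j$.

Fix a number $t$ of steps. An \emph{entry of depth $j\geq 1$} is a pair $(X^\circ,\mu)$, where $\mu$ is a memory content, and $X$ is a feasible set of at most $t$ cells that has depth $j$ and exactly one cell of level $j$. An entry is determined by a set of at most $t$ rows, one symbol, and $\mu$. So the total number of entries is at most
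\[
N=(R+1)^t\,p\,2^M.
\]
If the agent recovers level $j$ within its first $t$ steps, then its situation just after picking its first cell of level $j$ is described by an entry of depth $j$. The rest of its run is the run started from this entry, and the clues of level $j$ are absent from it.

\begin{lemma}\label{lem:oracle}
In the oracle version, fix the parameters, and consider a free agent making at most $Q$ queries per step. If $Nt(Q+n+1)<p^{D+1}$, then there is a valid instance $J$ on which the agent recovers no level within its first $t$ steps.
\end{lemma}

\begin{proof}
Choose $h_1,\dots,h_L$ independently and uniformly at random, and let $C_j=\{h_j\}$. Fix an entry of depth $j$, and condition on the words $h_i$ with $i\neq j$. Run the agent from this entry for up to $t$ steps in the fictitious instance in which $C_j=\varnothing$. This instance is valid, and the run does not depend on $h_j$.

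For every step of this run, with picked set $X'$, list the sets $X'\cup Y$ where $Y$ is a query, a singleton, or the plan. The singletons determine which elements are available. The list has at most $t(Q+n+1)$ members. Call a member a \emph{hit} if it is feasible for $C_j=\{h_j\}$ but not for $C_j=\varnothing$. A hit has more than $D$ cells of level $j$, in distinct rows, and all of them agree with $h_j$. So each member is a hit with probability at most $p^{-(D+1)}$.

If there is no hit, then the true run from the entry coincides with the fictitious one for these steps, and does not recover level $j$ in them. A union bound over all entries completes the proof.
\end{proof}

\begin{lemma}\label{lem:explicit}
In the explicit version, fix the parameters and $\nu$, and consider a free agent running in time at most $T$ per step. Suppose that, on every valid instance $J$, the agent recovers some level within its first $t$ steps. Then satisfiability of 3-CNF formulas on $\nu$ variables is decided by a Boolean circuit of size $(NtT\ell)^{O(1)}$, where the exponent is an absolute constant.
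\end{lemma}

\begin{proof}
For every level and every satisfiable formula, fix a word of the corresponding code. Every $L$-tuple of satisfiable formulas then defines a valid instance $J$.

Let $\Phi$ be a nonempty set of satisfiable formulas, and draw $\varphi_1,\dots,\varphi_L$ independently and uniformly from $\Phi$. Some level $j$ is recovered within $t$ steps with probability at least $1/L$. By averaging, we can fix the formulas $\varphi_i$ with $i\neq j$ so that this remains true over the choice of $\varphi_j$.

Consider the following circuit, in which $\varphi_i$ and $h_i$ are hard-wired for $i\neq j$. On input $\psi$, it sets $\varphi_j=\psi$, and runs the agent for up to $t$ steps from every entry of depth $j$. This is possible because the descriptions of the instances met in these runs do not involve $h_j$. Whenever level $j$ is recovered, the circuit interpolates a polynomial through $D+1$ of the cells of level $j$ in $X\cup S$. It accepts if the encoded assignment satisfies $\psi$. This circuit has size $(NtT\ell)^{O(1)}$, accepts no unsatisfiable formula, and accepts at least a $1/L$ fraction of $\Phi$.

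Start with the set $\Phi$ of all satisfiable formulas, remove the accepted ones, and repeat. There are $2^{O(\nu^3)}$ formulas, so none remains after $O(L\nu^3)$ rounds. The disjunction of the resulting circuits decides satisfiability.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:main}
Let $\gamma\geq1$ be a constant, and let $\m{B}$ be a deterministic $\gamma$-approximation algorithm for $c_\beta$ on $\Pi$. Assume one of the following.
\begin{itemize}
\item[(i)] $\m{B}$ works in the oracle version and makes polynomially many queries.
\item[(ii)] $\m{B}$ works in the explicit version and runs in polynomial time, and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
\end{itemize}
Then, for every $s\geq2$, there is an instance on which the present-biased agent using $\m{B}$ makes exactly $s$ steps, and has cost ratio at least
\[
\frac{\alpha^{s-2}}{12\,b^2\gamma}.
\]
In case (i), the instance has $n=O(s^4\alpha^s)$ elements, and the cost ratio is $\Omega(n/\log^4n)$. The conclusions still hold if $\m{B}$ keeps a memory of $O(\log^2n)$ bits between steps in case (i), or of $O(\log n)$ bits in case (ii).
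\end{theorem}

\begin{proof}
Let $L=s-1$, $t=s$, and $Z=\lfloor2b\gamma W\rfloor+1$. We first find a valid instance $J$ on which the agent recovers no level within $s$ steps.

In case (i), take $p=2$ and $D=Cs^2$, for an integer constant $C\geq2$. Then $n=O(Cs^4\alpha^s)$, and so $\log n=O(s+\log C)$. It follows that
\[
\log_2\big(Nt(Q+n+1)\big)=O(s\log n+\log^2n)=O(s^2\log^2C),
\]
where the hidden constants depend on neither $s$ nor $C$. This is less than $D$ if $C$ is large enough, and Lemma~\ref{lem:oracle} provides $J$.

In case (ii), for $\nu\geq2$ take $D=\nu$, and a prime $p$ with $q_1\leq p\leq2q_1$. Since $s$ is fixed, $N$, $T$, and $\ell$ are polynomial in $\nu$. If the required instance existed for no $\nu$, then Lemma~\ref{lem:explicit} would give circuits of polynomial size for 3-SAT.

\begin{claim}\label{cl:descent}
Until it picks $z$, the agent picks only cells, and their levels are strictly increasing.
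\end{claim}

Suppose that the set $X$ picked so far consists of cells of distinct levels, and let $S$ be the next plan. Since $|X|\leq L$, the element $z$ is available. Hence $c_\beta(S)\geq Z/\gamma>2bW$, and $c(S)>2W$. If $z\in S$, then $z$ is the heaviest element of $S$, and the agent picks it. Otherwise $X\cup S$ opens some level $j$, since a feasible set that avoids $z$ and opens no level weighs at most $W+LDU\leq2W$. The agent does not recover a level at this step, so $j$ is larger than the depth of $X$. By (F2), the heaviest elements of $S$ are its cells of level $j$. This proves the claim.

As there are only $L$ levels, the agent picks $z$. By (F3) it makes at most $s$ steps. It does not stop earlier, because a set consisting of $z$ and fewer than $L$ cells can be extended by a cell of an unused level. Its solution weighs at most
\[
Z+LU\leq3b\gamma W\leq12\,b^2\gamma K,
\]
and~\eqref{eq:opt} gives the stated ratio. Finally, in case (i) we have $\alpha^{s-2}\leq q_1\leq n=O(s^4\alpha^s)$. Thus $s=O(\log n)$ and $\alpha^s=\Omega(n/\log^4n)$.
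\end{proof}

\paragraph{Remark.}
By Lemma~\ref{lem:approx} and Theorem~\ref{thm:upper}, the bound is tight up to a constant factor as a function of $s$. In case (i) it is also tight up to a factor $O(\log^4n)$ as a function of $n$. In that case the memory suffices to store all the elements picked so far, so recalling past actions does not help the agent.

\section{Lookahead and memory}\label{sec:free}

Claim~\ref{cl:descent} uses the fact that the agent starts with the heaviest element of a good plan. We now turn to free agents, which have no such obligation.

\subsection{Dividing the Exponent}

\begin{theorem}\label{thm:lookahead}
Let $\m{A}$ be an $\alpha$-approximation algorithm for the objective $c$ of a maximization problem. Let $d,m\geq0$ be integers, and $r=d+m+1$. There is a free agent with memory for $m$ elements that makes $O(n^d)$ feasibility tests and calls to $\m{A}$ per step, and whose cost ratio is at most $\alpha^{2+(s-1)/r}$, where $s$ is its number of steps.
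\end{theorem}

\begin{proof}
Let $\lambda=\alpha^{1/r}$. The \emph{score} of a feasible set $Y$ of $I_k$ is
\[
g_k(Y)=\lambda^{|Y|}\big(c(Y)+c(\m{A}(I_k\sm Y))\big).
\]
The agent remembers a set of at most $m$ elements, initially empty. Its \emph{candidates} at step $k$ are the nonempty feasible sets obtained by adding at most $d$ elements to the remembered set, and one more set $Y^*$. The set $Y^*$ consists of $r$ elements of $\m{A}(I_k)$, or of all of them if there are fewer than $r$. The agent selects a candidate $Y_k$ of largest score $G_k$, picks some $x_k\in Y_k$, and remembers $\min\{m,|Y_k|-1\}$ other elements of $Y_k$. Let $G_s=0$.

If $|Y^*|=r$, then $\alpha\,c(\m{A}(I_k\sm Y^*))\geq c(\m{A}(I_k))-c(Y^*)$. Otherwise $Y^*=\m{A}(I_k)$. In both cases,
\[
G_k\geq g_k(Y^*)\geq c(\m{A}(I_k))=g_k(\varnothing).
\]
The set $Y'=Y_k\sm\{x_k\}$ has at most $d+m$ elements. It is therefore either empty or a candidate at step $k+1$, and so $g_{k+1}(Y')\leq G_{k+1}$. Since $I_k\sm Y_k=I_{k+1}\sm Y'$, we obtain
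\[
G_k=\lambda^{|Y_k|}\w(x_k)+\lambda\,g_{k+1}(Y')\leq\alpha\,\w(x_k)+\lambda\,G_{k+1}.
\]
Hence $\opt/\alpha\leq G_0\leq\alpha\lambda^{s-1}\sum_k\w(x_k)$.
\end{proof}

With Lemma~\ref{lem:approx}, this gives cost ratio $O(\alpha^{s/(d+m-1)})$ on the oracle version of $\Pi$, using $O(n^d)$ queries per step, for every $d\geq2$. We show next that this is nearly optimal. The \emph{non-uniform Exponential Time Hypothesis} (non-uniform ETH, cf.~\cite{IP}) states that, for some $\delta>0$, 3-SAT on $\nu$ variables has no circuits of size $O(2^{\delta\nu})$.

\begin{theorem}\label{thm:free}
Let $d\geq1$ and $m\geq0$ be integers. Consider a deterministic free agent for $\Pi$ with memory for $m$ elements, in one of the following settings.
\begin{itemize}
\item[(i)] The agent makes $O(n^d)$ queries per step in the oracle version. Let $D=d+m+1$.
\item[(ii)] The agent runs in time $O(\ell^d)$ per step in the explicit version, and the non-uniform ETH holds. Let $D=C(d+m+1)$, for a large enough integer $C$ that depends only on $\delta$.
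\end{itemize}
Then, for every $L\geq1$, there is an instance on which the agent makes $s\leq LD+1$ steps and has cost ratio at least $\alpha^{L-1}/(5b)$, which is $\Omega(\alpha^{s/D})$.
\end{theorem}

\begin{proof}
Let $Z=W$ and $t=LD+1$. Again we look for a valid instance $J$ on which the agent recovers no level within $t$ steps. Since $R$ and $t$ do not depend on $p$, we have $n=O(p)$ and $N=O(p^{m+1})$ as $p$ grows.

In case (i), $Nt(Q+n+1)=O(p^{D})$, so Lemma~\ref{lem:oracle} applies for large $p$.

In case (ii), let $\nu$ be large, let $u=\lceil\nu/(D+1)\rceil$, and take a prime $p$ with $2^u\leq p\leq2^{u+1}$. Then $p\geq q_1$ and $\ell=O(p^2)$. If the required instance existed for no large $\nu$, then Lemma~\ref{lem:explicit} would give circuits for 3-SAT of size $O(p^{C_0(d+m+1)})=O(2^{C_0\nu/C})$, with an absolute constant $C_0$. This is impossible for $C\geq C_0/\delta$.

On $J$, the picked set opens no level during the first $t$ steps, because the step that adds a $(D+1)$-st cell of a level recovers this level. A feasible set of size $t$ that opens no level consists of a terminal and $D$ cells of each level, and is therefore maximal. Thus the agent stops within $t$ steps, with a solution of weight at most $W+LDU\leq5bK$. We conclude by~\eqref{eq:opt}.
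\end{proof}

\subsection{Black-Box Agents}

We now consider instances with ground set $[n]$ and unit weights. A \emph{call} is a pair $(Y,E)$ of disjoint subsets of $[n]$. A \emph{black box of ratio $\alpha$} for an instance $I$ is a function on calls. It answers ``infeasible'' if $Y$ is infeasible. Otherwise it returns a set $S\subseteq E$ such that $Y\cup S$ is feasible, and $S$ is $\alpha$-approximate among all such sets, both for $c$ and for $c_\beta$. In other words, it approximates $I\sm Y$ after the deletion of all elements outside $E$.

A \emph{black-box agent} is a free agent that learns about the instance only through calls $(Y,E)$ with $Y\supseteq X$, where $X$ is the set picked so far. These are the calls that concern sub-instances of the current instance. The agent is given $X$ at every step, in addition to its memory.

\begin{theorem}\label{thm:blackbox}
For every $\alpha>1$ there are $C,\theta>0$ such that the following holds for all $\beta>0$ and all integers $d\geq1$ and $m\geq0$. Consider a deterministic black-box agent with $O(n^d)$ calls per step and memory for $m$ elements. For every large enough $n$, there are an instance with $n$ elements of unit weight, and a black box of ratio $\alpha$, for which the agent makes $s\leq C(d+m)\log_2n$ steps and has cost ratio at least $n^\theta$. In particular, the cost ratio is $2^{\Omega(s/(d+m))}$.
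\end{theorem}

\begin{proof}
We answer the calls with random plans that shrink as $Y$ grows, and define the instance only after the run. Fix $\varepsilon\in(0,1]$ such that $\alpha'=(1+\varepsilon)(1+2\varepsilon)+\varepsilon$ is smaller than $\alpha$. Let
\[
r=4(d+m+1),\qquad\tau=\Big\lfloor\frac r4\log_2n\Big\rfloor,\qquad\Delta=\Big\lceil\frac{12(\tau+r)}{\varepsilon^2}\Big\rceil,\qquad s=\Delta+\tau+r,
\]
and let $k_i=\lceil n(1+\varepsilon)^{(i-\tau)/r}\rceil$ for $0\leq i\leq\tau$. Then $n^{3/4}\leq k_0\leq\dots\leq k_\tau=n$. For large $n$, we also have $k_{i'}\leq(1+2\varepsilon)k_i$ whenever $i'\leq i+r$.

For every $P\subseteq[n]$ with $|P|\leq\tau$, choose independently a uniformly random coloring $\chi_P$ of $[n]$ with $k_{|P|}$ colors. We say that $P$ \emph{disturbs} a call $(Y,E)$ if some color class $\Gamma$ of $\chi_P$ satisfies $Y\subseteq P\cup\Gamma$, and moreover
\[
|Y\sm P|>r\qquad\text{or}\qquad|\Gamma\cap E|>(1+\varepsilon)\max\{\Delta,|E|/k_{|P|}\}.
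\]
Fix $P$ and a call. In the first alternative, more than $r$ given elements have the same color, which happens with probability at most $k_0^{-r}$. By the Chernoff bound, each class satisfies the second inequality with probability at most $e^{-\varepsilon^2\Delta/3}\leq n^{-r}$. Hence
\begin{equation}\label{eq:disturb}
\Pr[P\text{ disturbs the call}]\leq n^{-3r/4}+n^{1-r}\leq2n^{-3r/4}.
\end{equation}

\emph{Simulated runs.}
We may assume that the agent begins each step with the call $(X,\varnothing)$, and the calls $(X\cup\{x\},\varnothing)$ for all $x\notin X$. It stops if all the latter are answered ``infeasible''. We may also assume that, whatever answers it receives, it makes at most $Q=O(n^d)$ calls per step, and picks an element that was not declared infeasible. These conventions do not change its choices with a genuine black box.

A call $(Y,E)$ with $|Y|\leq\tau$ \emph{activates} $Y$. In a \emph{simulated run}, a call $(Y,E)$ is answered by the largest of the following sets, with ties broken lexicographically, and by ``infeasible'' if no set is listed:
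\begin{itemize}
\item[(a)] the first $\min\{|E|,s-|Y|\}$ elements of $E$, if $|Y|\leq s$;
\item[(b)] the sets $\Gamma\cap E$ for the classes $\Gamma$ of $\chi_Y$, if $|Y|\leq\tau$;
\item[(c)] the sets $(P\cup\Gamma)\cap E$, where $P$ was activated earlier in the current step and disturbs the call, and $\Gamma$ is a class of $\chi_P$ with $Y\subseteq P\cup\Gamma$.
\end{itemize}
A step is thus determined by the \emph{configuration} $(X,\mu)$ at its start, where $\mu$ is the memory content, and by the colorings of the sets activated during this step. All these sets contain $X$. While $|X|<s$, rule (a) declares every new element feasible. When $|X|=s$, no set is activated, and every new element is declared infeasible. So a simulated run that starts with $|X|\leq s$ ends with exactly $s$ elements, after at most $(s+1)Q$ calls. The \emph{main run} is the simulated run from the initial configuration. Let $\m{P}$ be the family of the sets activated in it.

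\begin{claim}\label{cl:forget}
For large $n$, the colorings can be chosen so that, whenever a set $P\in\m{P}$ disturbs a call of the main run, $P$ was activated earlier in the same step.
\end{claim}

For a set $P$, consider the simulated runs from all configurations $(X,\mu)$ with $|X\sm P|\leq1$. Let $\m{Q}(P)$ consist of the calls made in each of these runs up to and including the first call that activates $P$, or of all its calls if there is no such call. Then $|\m{Q}(P)|\leq2^\tau(n+1)2^M(s+1)Q$.

A run does not consult $\chi_P$ before it activates $P$. So both $\m{Q}(P)$ and the event $P\in\m{P}$ are determined by the other colorings. Condition on these, apply~\eqref{eq:disturb}, and sum over $P$, using $|\m{P}|\leq(s+1)Q$. The expected number of sets $P\in\m{P}$ that disturb a call of $\m{Q}(P)$ is at most
\[
(s+1)^2Q^2\cdot2^\tau(n+1)2^M\cdot2n^{-3r/4}=O\big(n^{2d+m+1-r/2}\log^2n\big)=o(1).
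\]
Fix colorings for which there is no such set.

Now take $P\in\m{P}$, and a call of the main run such that $P$ was not activated earlier in the same step. Let $(X,\mu)$ be the configuration at the start of this step. If $X\subseteq P$, then the call belongs to $\m{Q}(P)$. Otherwise, let $(X',\mu')$ be the first configuration of the main run with $X'\not\subseteq P$. Then $|X'\sm P|=1$, and $P$ is never activated from this configuration on. So again the call belongs to $\m{Q}(P)$. In both cases $P$ does not disturb it, which proves the claim.

\medskip
\emph{The instance and the black box.}
Declare a set feasible if it has at most $s$ elements, or if it is contained in $P\cup\Gamma$ for some $P\in\m{P}$ and some class $\Gamma$ of $\chi_P$. By Claim~\ref{cl:forget}, the answers in the main run do not change if rule (c) ranges over all the sets $P\in\m{P}$ that disturb the call. In particular, equal calls receive equal answers. Let the black box give these answers to the calls of the main run, and exact answers to all other calls.

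We check that this black box has ratio $\alpha$. Let $(Y,E)$ be a call of the main run. Every set listed in (a)--(c) has a feasible union with $Y$; for (b), note that $Y\in\m{P}$. So the answer is ``infeasible'' if $Y$ is infeasible. Suppose that $Y$ is feasible, and let $O$ be a largest subset of $E$ with $Y\cup O$ feasible. If $|Y\cup O|\leq s$, then the answer is optimal by (a). Otherwise $Y\cup O\subseteq P\cup\Gamma$ for some $P\in\m{P}$ and some class $\Gamma$ of $\chi_P$. If $P$ disturbs the call, then the answer is optimal by (c).

In the remaining case, $|Y|\leq|P|+r\leq\tau+r$, and hence $|E|\geq|O|>s-|Y|\geq\Delta$. Let $S$ be the answer, and $i=\min\{|Y|,\tau\}$. Rule (a) gives $|S|\geq\Delta$. We also have $|S|\geq|E|/k_i$, by (b) if $|Y|\leq\tau$, and because $k_\tau=n$ otherwise. Since $i\leq|P|+r$ and $P$ does not disturb the call,
\[
|O|\leq|P|+|\Gamma\cap E|\leq\varepsilon\Delta+(1+\varepsilon)\max\{\Delta,(1+2\varepsilon)|E|/k_i\}\leq\alpha'|S|.
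\]
With unit weights, $c_\beta(S)=\beta|S|+1-\beta$, and likewise for $O$. As $\alpha'<\alpha$ and $|S|\geq\Delta$, we also get $c_\beta(O)\leq\alpha\,c_\beta(S)$ for large $n$.

With this black box, the agent performs the main run, and ends with $s=O(\varepsilon^{-2}(d+m)\log n)$ elements. On the other hand $\varnothing\in\m{P}$, so $\opt\geq n/k_0=\Omega\big(n^{\log_2(1+\varepsilon)/4}\big)$. The theorem follows with $\theta=\log_2(1+\varepsilon)/5$.
\end{proof}

\section{Conclusion}

For maximization, being able to compute a nearly optimal plan in every situation does not enable an agent to reach a good solution. On the problem $\Pi$, a present-biased agent loses the full factor $\alpha$ per step with every efficient constant-factor approximation algorithm. Polynomial lookahead and logarithmic memory only divide the exponent by a constant. These statements are unconditional in the oracle version, and rest on $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and the non-uniform ETH, respectively, in the explicit version.

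It remains open whether a classical problem behaves in this way. For instance, is there a hereditary class of graphs on which maximum independent set has a polynomial constant-factor approximation, while every efficient memoryless agent has an unbounded cost ratio? Theorem~\ref{thm:blackbox} shows that closure under deletion alone gives no black-box remedy. For minimization, we do not know whether some problem with a polynomial constant-factor approximation forces an unbounded cost ratio on every efficient algorithm. By Theorem~\ref{thm:upper} and~\cite[Theorem~1]{FFG}, such a ratio could grow at most linearly with the number of steps.

\end{document}
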